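\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\col}{\mathop{\rm col}\nolimits}
\newcommand{\im}{\mathop{\rm Im}\nolimits}
\newcommand{\des}{{\mbox{\rm\tiny D}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eproof}{\hfill\rule{1.5ex}{1.5ex}}
\newcommand{\sect}[1]{\bigskip\noindent{\large\bf #1}\par\nopagebreak\medskip}
\newcommand{\subsect}[1]{\medskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf From local to global trajectory tracking}\\[1mm]
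{\Large\bf for controllable wheeled systems}\\[1mm]
{\Large\bf with Euclidean shape space.}\\[8mm]
{\large\bf Abstract}
\end{center}

The paper studies trajectory stabilization for kinematic models of wheeled systems that are invariant under rigid motions of the plane and satisfy the Lie algebra rank condition. Neither a chained form nor flatness is assumed. The heading angle is counted as a real number, the shape of the vehicle ranges over a domain diffeomorphic to a Euclidean space, and the desired trajectories form a family specified by compact bounds that are convex in the rates. The control laws are smooth, time-invariant and memoryless. They use only the relative pose of the vehicle, its shape, and the current data of the desired trajectory. It is proved that every such law that stabilizes the family locally and exponentially extends to a law of the same kind that stabilizes it from every initial state of the domain. Contractibility of the domain is necessary. A local law exists whenever the linearizations satisfy a rank condition of controllability. The design has two steps. First the steady motions are stabilized, with the relative displacement of the desired configuration serving as a clock. Then the variation of the desired motion, which need not be slow, is compensated by a feedforward term. As an example we consider a truck with any number of on-axle or off-axle trailers, where no hitch offset equals in modulus the length of a following trailer. A smooth static feedback with bounded inputs stabilizes its straight reverse motion from every configuration within arbitrary joint limits, and these limits are never violated.

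\sect{1.~~Introduction.}

Two basic feedback problems for nonholonomic systems are the stabilization of a rest configuration and the stabilization of a desired trajectory. The first cannot be solved by a continuous time-invariant feedback \cite{Br83}. Coron \cite{C92} solved it by a smooth time-periodic feedback, globally and for every driftless system on $R^N$ that satisfies the Lie algebra rank condition. We know of no global result of comparable generality for the second problem.

The existing tracking methods fall into three groups. The first uses the linearization along the trajectory \cite{WTSML94}. It applies to general systems and can treat a whole family of trajectories at once \cite{LAH16}, but it is local.

The second group uses the chained form \cite{JN99,LRN00,GM05}. The domains of attraction are large, but they lie in the chart where this form exists. Many vehicles have no such chart. Already a car with two off-axle trailers is in general not flat \cite{RFLM93}.

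The third group enlarges the class of controllers or weakens the goal. Transverse functions \cite{MS03} use dynamic feedback and guarantee a small error rather than a vanishing one. To reverse a truck with limited joint angles, the controller of \cite{ASJ02} switches between forward and backward driving modes.

The closest work, and our starting point, is the paper of Gusev and Makarov \cite{GM05}. For a truck with on-axle trailers they stabilize non-stop trajectories by a memoryless feedback, on each component of the set where no two neighboring axles are perpendicular. They leave open the general problem of global stabilization of trajectories.

This paper solves that problem for all controllable wheeled systems whose shape domain is diffeomorphic to $R^n$, and for families of trajectories with prescribed bounds. The answer is that the global problem is no harder than the local one. A family can be stabilized from all initial states, by a smooth memoryless law with exponential convergence, if and only if it can be so stabilized locally (Theorem~\ref{main}). The local law is kept near the desired trajectory. The global law needs no clock, no switching and no fixed Cartesian frame. In particular, a rank condition on the linearizations is sufficient for global stabilization with any exponent (Corollary~\ref{cor1}). If the shape domain is not contractible, no such law exists (Proposition~\ref{nec}).

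The proof rests on two theorems. Theorem~\ref{steady} treats steady motions along lines and circles. For these motions the law receives no varying signal, so a static stabilizer is required. We let the vehicle move slowly while the desired configuration runs away. A function of the relative pose then advances and can replace time. Once the shape has been corrected, the vehicle catches up. Theorem~\ref{comp} treats a varying desired motion. It shows that after a small change of the Lyapunov function, the effect of this variation can be compensated through the available inputs.

Several ingredients are borrowed. Closed loops combined with damping come from Coron's return method \cite{C92}; see also \cite{JQ78,P92}. The pose is corrected by a variant of Teel's nested saturations \cite{T92}. The generation of brackets by fast oscillations goes back to \cite{KJ87} and was used in closed loop in \cite{MPS99}. We add the oscillations one at a time, in the manner of Nash \cite{N54}.

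The scope of the result should be noted. The bounds on the desired trajectories may be arbitrarily large, but the law depends on them, whereas the law of \cite{GM05} does not. Some restriction on the family is unavoidable in general \cite{L04}. The vehicle may change its direction of motion during the transient. Finally, the result is an existence theorem: transients may be long, and the feedforward term may be large.

\sect{2.~~Kinematic model of the system.}

Let $q=\col(x,\theta,y)\in R^2\times R\times\cY$ be the configuration of a vehicle. Here $x$ is the position of a distinguished point and $\theta$ is the heading angle of the body that carries it. The pair $(x,\theta)$ is the {\sl pose}. As in \cite{GM05}, headings that differ by $2\pi$ are distinguished. The {\sl shape} $y$ collects the joint and steering angles and belongs to a manifold $\cY$ of dimension $n\ge1$. Put $N=n+3$. Smooth always means $C^\infty$.

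Let $R_\theta$ be the rotation of the plane by $\theta$, and put $J=R_{\pi/2}$. A kinematic model that is invariant under rigid motions has the form
\begin{equation}\label{KM}
\dot q=g(q)u=\sum_{i=1}^m u_ig_i(q),\qquad
g(q)=T(\theta)\Gamma(y),\quad T(\theta)={\rm diag}(R_\theta,1,I),
\end{equation}
where the linear map $\Gamma(y):R^m\to R^3\times T_y\cY$ depends smoothly on $y$. The shape component of $g_i$ is a vector field $h_i$ on $\cY$. We write $h=[h_1,\ldots,h_m]$. Two assumptions are made throughout.
\begin{enumerate}
\renewcommand{\theenumi}{\Roman{enumi}}
\item The map $\Gamma(y)$ is injective for all $y$, and $m<N$.
\item The fields $g_i$ and their iterated Lie brackets span the tangent space at every point.
\end{enumerate}
Assumption II is what we mean by controllability. By projection it holds for the fields $h_i$ on $\cY$ as well.

An open set $\cO\subset\cY$ that is diffeomorphic to $R^n$ is called a {\sl cell}. An example is a box defined by limits on the joint angles.

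\sect{3.~~Families of desired trajectories.}

The current data of the desired trajectory, apart from its pose, are collected in a vector $\rho$.

\begin{definition}\label{fam}
A family of desired trajectories is given by an open set $P\subset R^k$, smooth maps $\beta:P\to\cY$ and $\xi=\col(v,\omega):P\to R^2\times R$, and a compact set $\cC\subset P\times R^k$. The sections $\cC_\rho=\{w\mid(\rho,w)\in\cC\}$ are required to be convex, and
$$\col(\xi(\rho),\beta'(\rho)w)\in\im\Gamma(\beta(\rho))\quad\mbox{for all }(\rho,w)\in\cC.$$
A member of the family is a Lipschitz function $\rho(t)$ on $[0,t_1]$ or $[0,\infty)$ with $(\rho,\dot\rho)\in\cC$ almost everywhere, together with a curve $q^\des$ such that
$$\dot x^\des=R_{\theta^\des}v(\rho),\qquad\dot\theta^\des=\omega(\rho),\qquad y^\des=\beta(\rho).$$
At least one member is assumed to be defined on $[0,\infty)$.
\end{definition}

Each member is a trajectory of \eqref{KM}. Its input $u^\des$ is determined by $(\rho,\dot\rho)$. Introduce the compact sets
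$$K=\{\rho\mid\cC_\rho\ne\emptyset\},\qquad K_0=\{\rho\mid0\in\cC_\rho\}.$$
A point of $K_0$ gives a member with constant $\rho$, which we call a {\sl steady motion}.

The configuration of the vehicle relative to the desired pose is
$$z=\col\big(R_{-\theta^\des}(x-x^\des),\ \theta-\theta^\des,\ y\big).$$
From now until the end of Section~5, the letters $x,\theta,y$ denote the components of $z$. Differentiation gives
\begin{equation}\label{rel}
\dot z=f(z,\rho)+g(z)u,\qquad f(z,\rho)=-\col(v+\omega Jx,\ \omega,\ 0).
\end{equation}
Exact tracking means $z=z^*(\rho)=\col(0,0,\beta(\rho))$. If $\beta(K)$ lies in a cell, we identify the cell with $R^n$ and put $e=z-z^*(\rho)$.

The basic example is a {\sl jet family} of order $r\ge1$. Here
$$\rho=\col\big(y^\des,u^\des,\dot u^\des,\ldots,(u^\des)^{(r-1)}\big),$$
with $y^\des$ in a cell. The family consists of all trajectories for which $\rho(t)$ stays in a given compact set $K$ and $|(u^\des)^{(r)}|$ does not exceed a given bound. The linearization of \eqref{rel} along a member is $\dot e=Ae+B(u-u^\des)$, where $A=\partial_z(f+gu^\des)$ and $B=g$ are taken at $z^*(\rho)$. Put
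$$B_0=B,\qquad B_{j+1}=\dot B_j-AB_j.$$
The matrices $B_0,\ldots,B_r$ are smooth functions of $\rho$, and $B_{r+1}$ is bounded on the family.

\begin{definition}
A jet family is called regular if ${\rm rank}\,[B_0,\ldots,B_r]=N$ for all $\rho\in K$.
\end{definition}

This is the controllability condition of Silverman and Meadows \cite{SM67}.

\sect{4.~~Statement of the stabilization problem.}

By a {\sl control law} we mean a relation
\begin{equation}\label{law}
u=\Phi(z,\rho)+\Psi(z,\rho)\dot\rho
\end{equation}
with smooth $\Phi,\Psi$ that gives $u=u^\des$ whenever $z=z^*(\rho)$ and $(\rho,\dot\rho)\in\cC$. Such a law is memoryless, time-invariant and independent of the Cartesian frame. Fix a Riemannian distance on $R^3\times\cY$ and consider the estimate
\begin{equation}\label{est}
{\rm dist}\big(z(t),z^*(\rho(t))\big)\le C\exp(-\gamma t)\,{\rm dist}\big(z(0),z^*(\rho(0))\big).
\end{equation}

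\begin{definition}\label{loc}
A law defined near the set $\{(z^*(\rho),\rho)\mid\rho\in K\}$ stabilizes the family locally, with exponent $\gamma>0$, if there are $C,\delta>0$ with the following property. For every member, each solution of \eqref{rel}, \eqref{law} that starts within distance $\delta$ of $z^*(\rho(0))$ exists as long as the member does and satisfies \eqref{est}.
\end{definition}

\begin{definition}\label{glob}
Let $\cO\supset\beta(K)$ be open in $\cY$ and let $\cM=R^3\times\cO$. A law defined for all $z\in\cM$ and all $\rho$ near $K$ stabilizes the family on $\cM$, with exponent $\gamma>0$, if for every compact $\mathcal D\subset\cM$ there are a constant $C$ and a compact $\mathcal D'\subset\cM$ with the following property. For every member, each solution with $z(0)\in\mathcal D$ stays in $\mathcal D'$ and satisfies \eqref{est}.
\end{definition}

These definitions do not depend on the choice of the distance. They imply that $u$ is bounded along each solution and that $u-u^\des$ decays exponentially.

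\begin{proposition}\label{nec}
If a law stabilizes the family locally, then $\xi\ne0$ on $K_0$. If a law stabilizes the family on $R^3\times\cO$, then $\cO$ is contractible.
\end{proposition}

{\bf Proof.} Both arguments are classical; compare \cite{Br83,BB00}. Let $\rho\in K_0$ and $\xi(\rho)=0$. For this steady motion $f=0$ and $u^\des=0$. The linearized closed-loop matrix $g\,\partial_z\Phi$ has rank at most $m<N$, which contradicts \eqref{est}.

For the second statement take a member defined on $[0,\infty)$. The closed-loop flow deforms any compact subset of $\cM$, inside $\cM$, into a small ball. Hence $\cM$ is connected and all its homotopy groups vanish. By Whitehead's theorem $\cM$ is contractible, and so is $\cO$. \eproof

\begin{proposition}\label{reg}
A regular jet family can be stabilized locally with any prescribed exponent.
\end{proposition}

Appendix~A contains the proof.

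\sect{5.~~Global stabilization of trajectories.}

In this section $\cO\supset\beta(K)$ is a cell, so that $z\in R^N$. The parameter $\rho$ ranges over a relatively compact neighborhood of $K$, which is shrunk finitely many times. The positive constants $c,C$ are uniform in $\rho$ and may change from line to line. For a vector field $Z$ in the variable $z$ we write $ZV=\partial_zV\,Z$.

\subsect{5.1.~Local Lyapunov function.}
Let a law $(\Phi^0,\Psi^0)$ stabilize the family locally. Write the closed loop as $\dot e=F(e,\rho,\dot\rho)$. The function $F(e,\rho,w)$ is affine in $w$, and $F(0,\rho,w)=0$ on $\cC$. Put $\cA(\rho,w)=\partial_eF(0,\rho,w)$.

\begin{lemma}\label{V0}
There is a function $V_0(e,\rho)$, smooth and positive for $e\ne0$ and positively homogeneous of degree two in $e$, such that
\begin{equation}\label{V0'}
\partial_eV_0\,\cA(\rho,w)e+\partial_\rho V_0\,w\le-c|e|^2\quad\mbox{for }e\ne0,\ (\rho,w)\in\cC.
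\end{equation}
\end{lemma}

{\bf Proof.} Divide \eqref{est} by $|e(0)|$ and let $e(0)$ tend to zero along a ray. We find that all solutions of the constrained inclusion
\begin{equation}\label{incl}
(\dot e,\dot\rho)\in\{(\cA(\rho,w)e,w)\mid w\in\cC_\rho\},\qquad(e,\rho)\in R^N\times K,
\end{equation}
satisfy $|e(t)|\le C\exp(-\gamma t)|e(0)|$.

We use the following case of the converse Lyapunov theorem of \cite{CTG08}. Let a differential inclusion be constrained to a closed set. Let its right-hand side have a closed graph, be locally bounded, and have nonempty convex values on that set. Suppose that the distance to a compact set decays along all solutions with a uniform exponential estimate. Then there is a smooth function $\Lambda$ on the whole space, lying between two class $\mathcal K_\infty$ functions of that distance, whose derivative along every vector of the inclusion is at most $-\Lambda$.

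The theorem applies to \eqref{incl} and the set $\{0\}\times K$, because $\cA$ is affine in $w$. We now homogenize $\Lambda$ as in \cite{R92}. Take a smooth function $\varphi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $\varphi'>0$ on $(1,2)$. Put
$$V_0(e,\rho)=\int_0^\infty\varphi(\Lambda(se,\rho))\,s^{-3}ds.$$
For $\rho$ near $K$ and $e\ne0$, the integrand vanishes for small $s$ and equals $s^{-3}$ for large $s$, locally uniformly. So $V_0$ is smooth and positive, and a change of variable gives the homogeneity. Since \eqref{incl} is linear in $e$, the left-hand side of \eqref{V0'} is at most $-\int_0^\infty\varphi'(\Lambda)\Lambda s^{-3}ds<0$. Compactness and homogeneity give \eqref{V0'}. \eproof

\medskip
The nonlinear terms of $F$ add only $O(|e|^3)$ to \eqref{V0'}. Hence $V_0$ has a negative derivative along the closed loop for small $e\ne0$.

\subsect{5.2.~Steady motion stabilization theorem.}
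In this subsection $\rho$ is a constant parameter. A vector field $Z(z,\rho)$ is called {\sl realizable} at $\rho$ if $Z-f\in\im g(z)$ for all $z$ in its domain. It is then the closed-loop field of \eqref{rel} for the feedback $u=g^+(Z-f)$, where $g^+=(g^Tg)^{-1}g^T$.

\begin{theorem}\label{steady}
Suppose that $\xi\ne0$ on $K_0$. Let $Z^0(z,\rho)$ be a smooth field, defined for small $e$ and for $\rho$ near $K$, that vanishes at $z^*(\rho)$, has a Hurwitz linearization there, and is realizable at all $\rho\in K_0$. Then there is a smooth field $Z(z,\rho)$, defined for all $z\in R^N$ and for $\rho$ near $K$, with the following properties.
\begin{itemize}
\item $Z=Z^0$ for small $e$, and $Z$ is realizable at all $\rho\in K_0$.
\item For every $\rho$, the equilibrium $z^*(\rho)$ of $Z$ is globally asymptotically stable.
\end{itemize}
Given $\eps>0$, one can choose $Z$ so that for $\rho\in K_0$ all values of the feedback $g^+(Z-f)$ are at distance less than $\eps$ from the segment $[0,u^\des]$.
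\end{theorem}

{\bf Proof.} Replace $y$ by $y-\beta(\rho)$, so that $z^*=0$. All objects below depend smoothly on $\rho$, which is omitted. Write $Z^0=f+T(\theta)U^0(z)$. Realizability means $U^0(z)\in\im\Gamma(y)$. The subscripts $x,\theta,y$ denote components.

\medskip
{\sl Step 1. Correction of the pose when the shape error is small.}
The Lyapunov equation gives a positive definite quadratic form $Q$ and a radius $r_0>0$ such that $\nabla Q\cdot Z^0\le-c|z|^2$ and $|Z^0|\le C|z|$ for $|z|\le r_0$. Completing squares, write
$$Q(z)=Q_1(y)+Q_2(\theta-L_2y)+Q_3(x-L_3(\theta,y)),$$
where $L_2,L_3$ are linear and $Q_j(\zeta)=\zeta^TM_j\zeta/2$ with $M_j>0$.

Fix a smooth nondecreasing function $\mu$ on $[0,1)$ that vanishes near $0$ and tends to infinity at $1$. For $j=2,3$ and $0<\eps_3\le\eps_2$ consider the map
$$p\mapsto M_j^{-1}p+\mu(|p|^2/\eps_j^2)\,p,\qquad|p|<\eps_j.$$
It is proper, and it is the gradient of a function with positive definite Hessian. Hence it is a diffeomorphism of the ball onto the whole space. Its inverse is the gradient of the Legendre transform $E_j$ of that function. We normalize $E_j(0)=0$; then $E_j$ is convex, positive definite and proper.

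Put $S_j=M_j^{-1}\nabla E_j$. By construction
\begin{equation}\label{sat}
|S_j|\le C\eps_j,\qquad\nabla E_j(\zeta)=\nabla Q_j(S_j(\zeta)),\qquad\zeta-S_j(\zeta)\in R\cdot\nabla E_j(\zeta).
\end{equation}
Moreover, $S_j$ is the identity near zero, and $|S_j|$ is bounded away from zero outside any neighborhood of zero.

Define the saturated error $\bar z=\col(\bar x,\bar\theta,y)$ by
$$\bar\theta=L_2y+S_2(\theta-L_2y),\qquad\bar x=L_3(\bar\theta,y)+S_3(x-L_3(\bar\theta,y)).$$
It has the same shape as $z$, and $|\bar z|$ is comparable to $|y|+|S_2|+|S_3|$. Take $a>0$ and $\eps_2$ so small that $|\bar z|\le r_0$ whenever $Q_1(y)\le5a$. On this set put
$$Z^1=f+T(\theta)U^0(\bar z).$$
The $\theta$- and $y$-components of $Z^1(z)$ equal those of $Z^0(\bar z)$. If $\bar\theta=\theta$, then also $Z^1_x(z)=Z^0_x(\bar z)-\omega J(x-\bar x)$.

Consider the functions
$$W_2=Q_1+E_2(\theta-L_2y),\qquad W_3=W_2+E_3(x-L_3(\theta,y)).$$
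By \eqref{sat}, the vector $\nabla Q(\bar z)$ differs from $\nabla Q_1$ by at most $C\eps_2$ and from $\nabla W_2(z)$ by at most $C\eps_3$. It equals $\nabla W_3(z)$ if $\bar\theta=\theta$. In the last case $x-\bar x$ is a multiple of $\nabla_xW_3$, so the term $\omega J(x-\bar x)$ does not affect $W_3$. Since $Q_1$ and $W_2$ do not depend on $x$, we obtain
\begin{align*}
Z^1Q_1&\le-c|\bar z|^2+C\eps_2|\bar z|,\\
Z^1W_2&\le-c|\bar z|^2+C\eps_3|\bar z|,\\
Z^1W_3&\le-c|\bar z|^2\qquad\mbox{if }\bar\theta=\theta.
\end{align*}
Fix $\eps_2$ so small that, for some $c_1>0$,
\begin{equation}\label{shell}
Z^1Q_1=\nabla Q_1\cdot U^0_y(\bar z)\le-2c_1\quad\mbox{for }a\le Q_1\le5a.
\end{equation}
Next fix $a_2>0$ such that $W_2\le a_2$ implies $\bar\theta=\theta$. Where $W_2\ge a_2$, the quantity $|y|+|S_2|$ has a positive lower bound independent of $\eps_3$. So we can fix $\eps_3$ such that $Z^1W_2\le-c$ there.

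Take a solution of $\dot z=Z^1$ that starts in $\{Q_1\le a\}$. It stays in this set by \eqref{shell}, and it exists for all $t\ge0$ because $Z^1$ grows at most linearly. It enters $\{W_2\le a_2\}$ in finite time and stays there. From then on $W_3$ is a proper strict Lyapunov function, so the solution tends to zero.

\medskip
{\sl Step 2. Small closed loops.}
We construct a smooth function $\alpha(y,\sigma)\in R^m$ that is $1$-periodic in $\sigma$ and vanishes for $Q_1\le a$. Denote by $\psi_\sigma$ the flow of $dy/d\sigma=h(y)\alpha(y,\sigma)$ with $\psi_0={\rm id}$. The following properties are required.
\begin{itemize}
\item[(a)] All solutions of $dz/d\sigma=g(z)\alpha(y,\sigma)$ are $1$-periodic.
\item[(b)] If $Q_1(y)\ge2a$, the pullbacks $(\psi_\sigma^*h_i)(y)$, $\sigma\in R$, $1\le i\le m$, span $R^n$.
\item[(c)] $|Q_1\circ\psi_\sigma-Q_1|\le a$. Also, $|\alpha|$ is smaller than a prescribed positive continuous function of $y$, and on $\{Q_1\le5a\}$ the maps $\psi_\sigma^{-1}$ are as $C^1$-close to the identity as prescribed.
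\end{itemize}

For $j\ge2$ let $\mathcal S_j=\{ja\le Q_1\le(j+1)a\}$. Let $\zeta_j$ be a smooth function of $Q_1$ that equals one near $\mathcal S_j$ and is supported in $\{(j-\frac13)a<Q_1<(j+\frac43)a\}$. The supports of those $\zeta_j$ whose indices have the same parity are disjoint.

Fix $j$ and put $X_i=\zeta_jh_i$. By Assumption II and compactness there is $L$ such that the brackets
$$[X_{i_1},\ldots[X_{i_l},X_i]\ldots]=\partial_{t_1}\cdots\partial_{t_l}\big|_{t=0}(\exp t_1X_{i_1})^*\cdots(\exp t_lX_{i_l})^*X_i,\qquad0\le l\le L,$$
span $R^n$ on $\mathcal S_j$. Each mixed derivative is the uniform limit of the corresponding difference quotients with step $\delta_j\to0$. Therefore, for all small $\delta_j>0$, the pullbacks of the $X_i$ by the words of length at most $L$ in the maps $\exp\delta_jX_1,\ldots,\exp\delta_jX_m$ span $R^n$ on $\mathcal S_j$.

Choose a smooth $1$-periodic function $\pi_j(\sigma)\in R^m$ as follows. Within a period it is supported in $(0,\frac12)$ for even $j$ and in $(\frac12,1)$ for odd $j$. It consists of consecutive bumps, each directed along one coordinate axis and having integral $\pm1$. These bumps spell out every word of length at most $L$, each word being followed by its inverse. Put
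$$\alpha(y,\sigma)=\sum_{j\ge2}\delta_j\zeta_j(y)\pi_j(\sigma).$$
Terms that act at the same time have disjoint supports. One bump produces the map $\exp(\pm\delta_j\zeta_jg_i)$ of $R^N$, and a word followed by its inverse produces the identity. This gives (a). Near $\mathcal S_j$ every word occurs as some $\psi_\sigma$, and $X_i$ is a scalar multiple of $h_i$. This gives (b). Finally, $\pi_j$ does not depend on $\delta_j$, so (c) holds when each $\delta_j$ is small enough.

\medskip
{\sl Step 3. The clock and the field $Z$.}
Put
\begin{equation}\label{clock}
\sigma(z)=\theta+\frac{v^Tx}{1+\omega^2|x|^2}.
\end{equation}
This one formula serves both lines and circles. Since $|\nabla_x\sigma|\le3|v|/(1+\omega^2|x|^2)$, both $\nabla\sigma$ and $\nabla\sigma\cdot f$ are bounded on $R^N$.

Let $W(y,\sigma)=Q_1(\psi_\sigma^{-1}y)$. Then
\begin{equation}\label{transp}
\partial_\sigma W+\nabla_yW\cdot h\alpha=0.
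\end{equation}
By (c) and \eqref{shell} we can choose $\alpha$ so that
\begin{equation}\label{small}
|\nabla\sigma\cdot g\alpha|\le\tfrac12\ \mbox{ everywhere},\qquad\nabla_yW\cdot U^0_y(\bar z)\le-c_1\ \mbox{ for }a\le Q_1\le5a.
\end{equation}

Take three smooth nonnegative functions. The function $\chi(y)\le1$ equals one for $Q_1\le3a$ and zero for $Q_1\ge4a$. The function $\eta(y)$ is positive exactly where $Q_1>a$. The function $d(\rho)$ vanishes on $K_0$ and is positive where $\xi(\rho)=0$. Substitute \eqref{clock} for the argument $\sigma$ of $\alpha$ and $W$, and define
\begin{align*}
U^1&=\chi U^0(\bar z)-\eta\,\big[\Gamma h^T\nabla_yW+d\,\col(0,0,\nabla_yW)\big],\\
\lambda&=\frac{\nabla\sigma\cdot(f+TU^1)}{1-\nabla\sigma\cdot g\alpha},\\
Z&=f+TU^1+\lambda g\alpha.
\end{align*}
This field is smooth. It equals $Z^1$ on $\{Q_1\le a\}$, and hence equals $Z^0$ near zero. For $\rho\in K_0$ it is realizable, because $d=0$ and $U^0(\bar z)\in\im\Gamma(y)$.

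The definition of $\lambda$ gives $\dot\sigma=\lambda$ along $Z$. Thus \eqref{transp} yields $\dot W=\nabla_yW\cdot U^1_y$. By \eqref{small}, on the set $\{Q_1\ge a\}$ we have
\begin{equation}\label{W'}
\dot W\le-D(y,\sigma),\qquad D=c_1\chi+\eta\big(|h^T\nabla_yW|^2+d\,|\nabla_yW|^2\big).
\end{equation}

\medskip
{\sl Step 4. Convergence.}
Fix $\rho$. By Step 1 it suffices to show that every solution of $\dot z=Z$ reaches $\{Q_1\le a\}$. Suppose that some solution does not.

Then $W$ does not increase, so $y$ is bounded by (c). Hence $U^1$ and $\lambda$ are bounded, the solution exists for all $t\ge0$, and $y(t)$, $\sigma(t)$ are Lipschitz. The function $D(y(t),\sigma(t))$ is uniformly continuous and, by \eqref{W'}, integrable. Barbalat's lemma gives $D\to0$. Since $|U^1|\le C\sqrt D$ along the solution, we get $U^1\to0$. Since $\chi\to0$, for large $t$ we have $Q_1(y)>3a$, and $\eta$ is bounded away from zero.

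If $\xi=0$, then $d>0$. As $\nabla_yW\ne0$ for $y\ne0$, this contradicts $D\to0$.

Let $\xi\ne0$. The point $\hat y=\psi_\sigma^{-1}y$ is bounded and satisfies $Q_1(\hat y)\ge2a$ for large $t$. Its velocity is $(\partial_y\psi_\sigma^{-1})U^1_y$, which tends to zero. We claim that there is $t_*$ such that $\sigma$ takes all values modulo one on $[t,t+t_*]$ for every large $t$.

If $\omega=0$, then $\nabla\sigma\cdot f=-|v|^2<0$. So $\dot\sigma\le-|v|^2/3$ for large $t$, and the claim follows.

If $\omega\ne0$, let $\Theta(\hat y,\sigma)$ be the increment of $\theta$ over $[0,\sigma]$ along the loop in (a) with initial shape $\hat y$. This function is periodic in $\sigma$, and
$$\frac d{dt}\big(\theta-\Theta(\hat y,\sigma)\big)=-\omega+U^1_\theta-\partial_{\hat y}\Theta\,\dot{\hat y}\ \to\ -\omega.$$
By \eqref{clock}, $\sigma$ differs from $\theta-\Theta$ by a bounded quantity. The claim follows again.

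Choose $t_l\to\infty$ such that $\hat y(t_l)\to y_\infty$. For any $s$ there are $t_l'\in[t_l,t_l+t_*]$ with $\sigma(t_l')\equiv s\pmod1$, and then $\hat y(t_l')\to y_\infty$. Hence $D(\psi_sy_\infty,s)=0$. This implies
$$\nabla Q_1(y_\infty)\cdot(\psi_s^*h_i)(y_\infty)=0\quad\mbox{for all }s\mbox{ and }i.$$
Since $Q_1(y_\infty)\ge2a$, this contradicts (b). Thus zero attracts all solutions. It is stable because $Z=Z^0$ near zero.

\medskip
{\sl Step 5. The input bound.}
For $\rho\in K_0$ the feedback is
$$u=\chi\,\Gamma^+U^0(\bar z)-\eta h^T\nabla_yW+\lambda\alpha.$$
If $r_0$ is small, then $|\Gamma^+U^0(\bar z)-u^\des|<\eps/3$. The function $\eta$ is chosen last. We make it so small that $|\eta h^T\nabla_yW|<\eps/3$ and $|U^1-\chi U^0(\bar z)|\le1$. Then $\lambda$ has a bound independent of $\alpha$ and $\eta$. So $\alpha$ can be chosen beforehand to give $|\lambda\alpha|<\eps/3$. \eproof

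\subsect{5.3.~Compensation theorem.}
When $\rho$ varies, the derivative of a function $V(z,\rho)$ acquires the term $\partial_\rho V\dot\rho$. A fully actuated system could offset it by an additional velocity $Y\dot\rho$. The next theorem shows that a velocity $gH\dot\rho$, which is available to our system, can do the same for a nearby function.

\begin{theorem}\label{comp}
Let $V$ be a smooth function and $Y$ a smooth $N\times k$ matrix function on an open set $\Omega\subset R^N\times R^k$. Let the open set $\Omega_1\subset\Omega$ contain the support of $Y$, and let $\eps>0$ be a continuous function on $\Omega$. Then there are a smooth function $\tilde V$ and a smooth $m\times k$ matrix function $H$ on $\Omega$ such that $\tilde V=V$ and $H=0$ outside $\Omega_1$, and
$$|\tilde V-V|+|\partial_z\tilde V-\partial_zV|+\big|(\partial_\rho\tilde V+\partial_z\tilde V\,gH)-(\partial_\rho V+\partial_zV\,Y)\big|\le\eps.$$
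\end{theorem}

{\bf Proof.} We modify the pair $(V,Y)$ repeatedly, keeping the triple
$$\mathcal J(V,Y)=(V,\ \partial_zV,\ \partial_\rho V+\partial_zV\,Y)$$
almost unchanged. The columns of $Y$ are regarded as vector fields in $z$ that depend on $\rho$.

Suppose that the $j$th column has the form $Y'+[X_1,X_2]$, where $X_1,X_2$ have compact supports in $\Omega$. For an auxiliary angle $\varphi$ put
\begin{align*}
X&=\sqrt2\,(\cos\varphi\,X_1+\sin\varphi\,X_2),\\
V_1&=\sqrt2\,(\cos\varphi\,X_2-\sin\varphi\,X_1)V,\\
V_2&=\tfrac12\cos2\varphi\,(X_2^2-X_1^2)V-\tfrac12\sin2\varphi\,(X_1X_2+X_2X_1)V.
\end{align*}
Direct calculation gives
\begin{equation}\label{ident}
\partial_\varphi V_1+XV=0,\qquad\partial_\varphi V_2+XV_1=[X_1,X_2]V.
\end{equation}
Substitute $\varphi=\nu\rho_j$ with large $\nu$. Replace $V$ by $V^\nu=V+\nu^{-1/2}V_1+\nu^{-1}V_2$ and the $j$th column by $Y'+\nu^{1/2}X$. By \eqref{ident},
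$$(\partial_{\rho_j}+Y'+\nu^{1/2}X)V^\nu=(\partial_{\rho_j}+Y'+[X_1,X_2])V+O(\nu^{-1/2}).$$
The other components of $\mathcal J$ involve no differentiation in $\rho_j$, so they also change by $O(\nu^{-1/2})$. These estimates are uniform, and nothing changes outside the supports of $X_1,X_2$. We call this replacement an elementary step.

Use a partition of unity to write $Y=\sum_{l\ge1}Y^l$. Here $Y^l$ has compact support in an open set $O_l$, the sets $O_l$ are relatively compact in $\Omega_1$, and they form a locally finite family in $\Omega$. By Assumption II, each column of $Y^l$ is a finite sum of terms $ag_I$. In such a term $a$ is smooth with compact support in $O_l$, and $g_I$ is a right-nested bracket of the fields $g_i$.

Consider a term $a[g_i,g_I]$. Let $\zeta$ have compact support in $O_l$ and equal one near the support of $a$. Then
$$a[g_i,g_I]=[ag_i,\zeta g_I]+(g_Ia)g_i.$$
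An elementary step therefore replaces this term by finitely many terms with shorter brackets, again supported in $O_l$. After finitely many steps only terms $ag_i$ remain from $Y^l$. We choose the frequencies one after another, so that the total change of $\mathcal J$ is at most $2^{-l}\inf_{O_l}\eps$.

Do this for $l=1,2,\ldots$ in turn. Near each point of $\Omega$ only finitely many changes occur. The limit pair is therefore smooth, has the form $(\tilde V,gH)$, and satisfies the required estimate. \eproof

\subsect{5.4.~Main result.}

\begin{theorem}\label{main}
Suppose that:
\begin{itemize}
\item[{\bf A.}] The system \eqref{KM} satisfies Assumptions I and II.
\item[{\bf B.}] A family of desired trajectories is given as in Definition~\ref{fam}, and $\cO$ is a cell that contains $\beta(K)$.
\item[{\bf C.}] A law $(\Phi^0,\Psi^0)$ stabilizes the family locally with exponent $\gamma$.
\end{itemize}
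Then there is a law \eqref{law} that stabilizes the family on $R^3\times\cO$ with exponent $\gamma$ and coincides with $(\Phi^0,\Psi^0)$ when the tracking error is small.
\end{theorem}

\begin{remark}
The converse is immediate, since a law that stabilizes the family on $R^3\times\cO$ stabilizes it locally. Condition {\bf B} is close to the necessary condition of Proposition~\ref{nec}. We do not treat contractible domains that are not cells. There are none for $n\le2$.
\end{remark}

{\bf Proof.} {\sl Step 1. A global field for frozen $\rho$.}
Take $F$ and $V_0$ from Subsection~5.1. For $\rho\in K_0$ the inequality \eqref{V0'} holds with $w=0$. By homogeneity, $\partial_eV_0\,\cA(\rho,0)e\le-c|e|^2$ for $\rho$ in a neighborhood of $K_0$. Let $\kappa(\rho)\in[0,1]$ be smooth, supported in this neighborhood, and equal to one on $K_0$. Put
$$Z^0=\kappa(\rho)\big[F(e,\rho,0)-F(0,\rho,0)\big]-(1-\kappa(\rho))\,e.$$
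Since $\partial_eV_0\,e=2V_0$, the function $V_0$ is a strict Lyapunov function of the linear part of $Z^0$. Hence this linear part is Hurwitz, and $Z^0V_0<0$ for small $e\ne0$.

For $\rho\in K_0$ we have $Z^0=f+g\Phi^0$, which is realizable. By Proposition~\ref{nec}, $\xi\ne0$ on $K_0$. Theorem~\ref{steady} now gives a field $Z$ for $\rho$ in a neighborhood $P'$ of $K$. Denote its flow by $\phi_t$, and put $\Phi^1=g^+(Z-f)$.

\medskip
{\sl Step 2. A global Lyapunov function for frozen $\rho$.}
From here on all functions are regarded as functions of $(z,\rho)$. Let $\Omega=\{(z,\rho)\mid\rho\in P',\ e\ne0\}$. Fix $b>0$ so small that the following holds on $\{0<V_0\le5b\}$: $|e|\le1$, $ZV_0<0$, the local law is defined, and the derivative of $V_0$ under the local law is negative for all $(\rho,\dot\rho)\in\cC$.

Choose a smooth function $\ell>0$ on $\Omega$ that equals $-ZV_0$ for $V_0\le4b$ and $1+|Z|^2$ for $V_0\ge5b$. Put
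$$V(z,\rho)=\int_0^\infty\ell(\phi_tz,\rho)\,dt.$$
Near any point of $\Omega$ this equals $\int_0^{t_1}\ell(\phi_tz,\rho)\,dt+V_0(\phi_{t_1}z,\rho)$ for a fixed large $t_1$. So $V$ is smooth on $\Omega$. It equals $V_0$ on $\{V_0\le4b\}$ and exceeds $4b$ elsewhere. Since $\ell\ge|Z|$ for $|e|\ge1$, we have
\begin{equation}\label{Vprop}
V\ge|e|-1,\qquad ZV=-\ell<0.
\end{equation}
In particular, $\partial_zV\ne0$ on $\Omega$.

\medskip
{\sl Step 3. Compensation with fictitious inputs.}
There is a smooth row function $\mu$ on $\Omega$ such that
\begin{equation}\label{mu}
\partial_zV(f+g\Phi^1)+\mu w<0\quad\mbox{for all }w\in\cC_\rho.
\end{equation}
To see this, fix a point of $\Omega$. If $\rho\in K_0$, then $f+g\Phi^1=Z$, and $\mu=0$ works by \eqref{Vprop}. If $\rho\in K\setminus K_0$, the compact convex set $\cC_\rho$ does not contain zero. Some row is then negative on $\cC_\rho$, and a large multiple of it works. If $\rho\notin K$, there is no condition. Since $\cC$ is compact, the same constant row works in a neighborhood of the point. The condition \eqref{mu} is convex in $\mu$, so a partition of unity gives the function.

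Let $\chi\in[0,1]$ be a smooth function of $V$ that equals one for $V\le2b$ and zero for $V\ge3b$. Put
$$\Phi=\chi\Phi^0+(1-\chi)\Phi^1,\qquad Y=(1-\chi)\frac{(\partial_zV)^T(\mu-\partial_\rho V)}{|\partial_zV|^2},$$
and write $G=f+g\Phi+\chi g\Psi^0w$. For $w\in\cC_\rho$ consider
$$\mathcal E=\partial_zV\,G+(\partial_\rho V+\partial_zV\,Y)w.$$
Substitution gives
$$\mathcal E=\chi\big[\partial_zV(f+g\Phi^0+g\Psi^0w)+\partial_\rho V\,w\big]+(1-\chi)\big[\partial_zV(f+g\Phi^1)+\mu w\big].$$
Where $\chi\ne0$, the first bracket is the derivative of $V_0$ under the local law, so it is negative. The second bracket is negative by \eqref{mu}. Thus $\mathcal E<0$.

\medskip
{\sl Step 4. Return to the actual inputs.}
Since $\mathcal E$ is continuous and $\cC$ is compact, there is a continuous function $\eps>0$ on $\Omega$ such that
$$\eps\le V/2,\qquad\eps\,(|G|+|w|)\le|\mathcal E|/2\quad\mbox{for }w\in\cC_\rho.$$
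Apply Theorem~\ref{comp} to $V$, $Y$, $\eps$ and $\Omega_1=\{V>b\}$. Define the law
\begin{equation}\label{final}
u=\Phi+(\chi\Psi^0+H)\dot\rho.
\end{equation}
It coincides with the local law on $\{V\le b\}$, so it is smooth also at $e=0$. Along the closed loop \eqref{rel}, \eqref{final}, with $w=\dot\rho$,
$$\frac{d\tilde V}{dt}=\partial_z\tilde V\,G+(\partial_\rho\tilde V+\partial_z\tilde V\,gH)w\le\mathcal E/2<0.$$
Also $\tilde V\ge V/2$, and $\tilde V=V_0$ for small $e$. By \eqref{Vprop}, the sets $\{\rho\in K,\ c'\le\tilde V\le C'\}$ with $0<c'<C'$ are compact in $\Omega$. On each of them $\mathcal E$ is bounded above by a negative constant.

Consequently, solutions that start in a given compact set stay in a compact set. They reach any prescribed neighborhood of $e=0$ within a time that is bounded uniformly over the family. For a small enough neighborhood, the estimate \eqref{est} for the local law keeps the solution in $\{V\le b\}$, where the two laws agree. This proves \eqref{est} for solutions that start in that neighborhood. For the other solutions $|e(0)|$ is bounded below, so \eqref{est} holds with a larger constant $C$. \eproof

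\medskip
Theorem~\ref{main} and Proposition~\ref{reg} give the following statement.

\begin{corollary}\label{cor1}
Under Assumptions I and II, every regular jet family with shapes in a cell $\cO$ can be stabilized on $R^3\times\cO$ with any prescribed exponent.
\end{corollary}

\sect{6.~~Application to a truck with multiple trailers.}

Consider a chain of bodies $0,\ldots,n$, each with one axle. Body $j$ has heading $\theta_j$, longitudinal velocity $v_j$ and angular velocity $\omega_j$. For $j\ge1$ its axle is at distance $l_j>0$ behind a hitch. This hitch lies on body $j-1$, at signed distance $b_{j-1}$ behind the axle of that body. For a car-like truck, body $0$ is the steered front axle and $b_0=0$. With $\theta=\theta_0$ and $y_j=\theta_{j-1}-\theta_j$ the model is
\begin{equation}\label{truck}
\begin{array}{l}
\dot x=u_1\col(\cos\theta,\sin\theta),\qquad\dot\theta=u_2,\qquad\dot y_j=\omega_{j-1}-\omega_j,\\[1mm]
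v_j=v_{j-1}\cos y_j+b_{j-1}\omega_{j-1}\sin y_j,\\[1mm]
l_j\omega_j=v_{j-1}\sin y_j-b_{j-1}\omega_{j-1}\cos y_j,
\end{array}
\end{equation}
where $v_0=u_1$ and $\omega_0=u_2$. The last two equations equate the two expressions for the velocity of the hitch. The model is analytic on $R^3\times\mathbb T^n$, where $\mathbb T^n$ is the torus, and it satisfies Assumption I. We suppose that
\begin{equation}\label{nonres}
|b_i|\ne l_j\quad\mbox{for }0\le i<j\le n.
\end{equation}
This holds, for instance, when every offset is shorter than every trailer.

\begin{proposition}\label{rank}
Under \eqref{nonres} the system \eqref{truck} satisfies Assumption II on $R^3\times\mathbb T^n$. Its linearization along the straight motion $y^\des=0$, $u^\des=\col(\pm1,0)$ is controllable.
\end{proposition}

Appendix~B contains the proof. By this proposition a linear feedback stabilizes the straight reverse motion locally. Applying Theorem~\ref{steady} to this single steady motion, we obtain

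\begin{corollary}
Let \eqref{nonres} hold, and let $0<\varphi_j\le\pi$ and $\eps>0$ be arbitrary. There is a smooth static feedback $u=\Phi(z)$ with
$$-1-\eps<u_1<\eps,\qquad|u_2|<\eps$$
that stabilizes the reverse motion $y^\des=0$, $u^\des=\col(-1,0)$ on the whole set $R^3\times\{y\mid|y_j|<\varphi_j,\ j=1,\ldots,n\}$. In particular, no solution leaves this set.
\end{corollary}

So the forward maneuvers that prevent jackknifing require no discrete modes. Moreover, regularity is an open condition, and it holds with $r=N-1$ at the straight motion. Corollary~\ref{cor1} therefore gives one law, on the same set, for all trajectories whose jets stay close enough to that of the straight motion. The input bound is not claimed for this larger family.

Now let all $b_j=0$. This is the vehicle of \cite{GM05}, with our $n$ smaller by one. Take the pose of the last trailer as $(x,\theta)$; the model still has the form \eqref{KM}. Let $\cO_0=\{y\mid|y_j|<\pi/2,\ j=1,\ldots,n\}$. By \cite[Theorem~1 and Proposition~4]{GM05}, there are a diffeomorphism $y\mapsto s$ of $\cO_0$ onto $R^n$ and an invertible, shape-dependent linear change of inputs $u\mapsto\tilde u$ after which
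\begin{equation}\label{chain}
\dot x=\tilde u_1\col(\cos\theta,\sin\theta),\quad\dot\theta=\tilde u_1s_1,\quad\dot s_i=\tilde u_1s_{i+1}\ (i<n),\quad\dot s_n=\tilde u_2.
\end{equation}
Fix a direction $\varsigma=\pm1$ and a bound $R_0>0$. Let $\mathcal F$ be the family with $\rho=s^\des$, $\xi=\varsigma\col(1,0,\rho_1)$ and
$$\cC=\{(\rho,w)\mid|\rho_i|\le R_0\ (i\le n),\ \ w_i=\varsigma\rho_{i+1}\ (i<n),\ \ |w_n|\le R_0\}.$$
In this family the last axle moves with unit speed along an arbitrary curve whose curvature, together with its first $n$ arc length derivatives, is bounded by $R_0$.

\begin{proposition}\label{chloc}
For every $R_0$ and both signs $\varsigma$, the family $\mathcal F$ can be stabilized locally.
\end{proposition}

Appendix~C contains the proof.

\begin{corollary}
For the truck with on-axle trailers, the family $\mathcal F$ can be stabilized on $R^3\times\cO$ for every cell $\cO\supset\cO_0$. If the joint angles are counted as real numbers, one law stabilizes $\mathcal F$ on the whole configuration space $R^{n+3}$. The least number of laws whose domains in the sense of Definition~\ref{glob} cover $R^3\times\mathbb T^n$ is $n+1$.
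\end{corollary}

{\bf Proof.} The first two statements follow from Theorem~\ref{main} with $\cY=\mathbb T^n$ and with $\cY=R^n$. For the third, take distinct angles $\varphi_0,\ldots,\varphi_n\in(\pi/2,3\pi/2)$. The $n+1$ cells $\{y\mid y_j\ne\varphi_i\mbox{ for all }j\}$ contain $\cO_0$. They cover $\mathbb T^n$, because $n$ coordinates cannot take $n+1$ distinct values.

Conversely, each shape domain is contractible by Proposition~\ref{nec}. If $n$ contractible open sets covered $\mathbb T^n$, every cup product of $n$ classes of positive degree would vanish. This is false for the torus. \eproof

\medskip
The law is selected once, from the initial shape. For comparison, the construction of \cite{GM05} uses $2^n$ laws and omits the configurations in which some $\cos y_j$ vanishes.

A variable speed of the desired motion is handled by the arc length change of time, as in \cite{GM05}. The law becomes $u=|\dot x^\des|\Phi+\Psi\dot\rho$, which is a function of $q$, $q^\des$ and $u^\des$ only. Every strongly admissible trajectory in the sense of \cite{GM05} is covered by this law when $R_0$ is large enough.

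\sect{Appendix A. Proof of Proposition~\ref{reg}.}

We use a weighted Gramian, as in \cite{WTSML94}. Its integrand is replaced by a Taylor polynomial, so that it depends only on $\rho$. For $0<\eps\le1$ put
$$\Pi(s)=\sum_{j=0}^r\frac{(\eps s)^j}{j!}B_j,\qquad S(\rho)=\int_0^\infty\exp(-s)\,\Pi(s)\Pi(s)^Tds.$$
All norms on polynomials of degree at most $r$ are equivalent. Together with regularity this gives
\begin{equation}\label{Sge}
p^TSp\ge c\sum_{j=0}^r\eps^{2j}|B_j^Tp|^2\ge c'\eps^{2r}|p|^2.
\end{equation}
Here and below the constants do not depend on $\eps$. Along a member,
$$\dot\Pi-A\Pi=\eps^{-1}\partial_s\Pi+(\eps s)^rB_{r+1}/r!.$$
Integration by parts yields
$$\dot S-AS-SA^T=\eps^{-1}(S-BB^T)+\mathcal R.$$
By the Cauchy--Schwarz inequality and \eqref{Sge},
$$|p^T\mathcal Rp|\le C\eps^r|p|(p^TSp)^{1/2}\le C'p^TSp.$$
Take $u=u^\des-(2\eps)^{-1}B^TS^{-1}e$ and $V=e^TS^{-1}e$. With $p=S^{-1}e$, the linearized closed loop satisfies
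$$\dot V=-p^T\big(\dot S-AS-SA^T+\eps^{-1}BB^T\big)p\le-(\eps^{-1}-C')V.$$
For fixed $\eps$ the nonlinear terms add $O(|e|^3)$, uniformly over the family. It remains to choose $\eps^{-1}>C'+2\gamma$. \eproof

\sect{Appendix B. Proof of Proposition~\ref{rank}.}

Call a shape aligned if $\sin y_j=0$ for all $j$. Consider the motion with an aligned shape, $\theta=0$ and $u=\col(1,0)$. Put $\varsigma_j=\cos\theta_j=\pm1$. Let $p_j$ be the lateral deviation of the $j$th axle and $\vartheta_j$ the deviation of its heading.

In the linearization, the longitudinal deviation is the integral of $u_1-1$ and is decoupled. The remaining equations are
$$\dot\vartheta_0=u_2,\qquad\dot p_j=\vartheta_j,\qquad p_j+\varsigma_jl_j\vartheta_j=p_{j-1}-\varsigma_{j-1}b_{j-1}\vartheta_{j-1}.$$
The variables $\vartheta_0,p_0,\ldots,p_n$ are coordinates of this subsystem. Their transfer functions from $u_2$ are $s^{-1}$ and
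$$G_j(s)=s^{-2}\prod_{i=1}^j\frac{1-\varsigma_{i-1}b_{i-1}s}{1+\varsigma_il_is},\qquad j=0,\ldots,n.$$
For $j\ge1$ the numerator of $G_j$ does not vanish at $s=-\varsigma_j/l_j$, by \eqref{nonres}. So $G_j$ has a pole there of higher order than any preceding function. The $n+2$ transfer functions are thus linearly independent, which means that the linearization is controllable. Reversing the motion only changes the sign of the matrix $A$ of the linearization.

Along the motion considered, ${\rm ad}_{g_1}^l\,g_i=(-A)^lg_i$. Hence the fields ${\rm ad}_{g_1}^l\,g_i$, $l\ge0$, $i=1,2$, span the tangent space at every aligned shape.

Let $\Sigma\subset\mathbb T^n$ be the compact set of shapes where they do not span. By analyticity, their span at $q$ equals the span of the vectors $((\exp tg_1)^*g_i)(q)$, $t\in R$. Its dimension is therefore constant along the orbits of $g_1$, so $\Sigma$ is invariant under the flow of $h_1$.

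Suppose that $\Sigma\ne\emptyset$. The sets $\Sigma_j=\Sigma\cap\{\sin y_1=\cdots=\sin y_j=0\}$ are compact and invariant. On $\Sigma_j$, $j<n$, the flow of $h_1$ has $v_j=\pm1$ and $\omega_j=0$, so that $\dot y_{j+1}=\mp l_{j+1}^{-1}\sin y_{j+1}$. Hence the limit points of any orbit in $\Sigma_j$ lie in $\Sigma_{j+1}$. By induction $\Sigma_n\ne\emptyset$. Then $\Sigma$ contains an aligned shape, which is a contradiction. \eproof

\sect{Appendix C. Proof of Proposition~\ref{chloc}.}

Let $(x_1,x_2,\theta)$ be the relative pose and let $\tilde s=s-\rho$. Take $\tilde u_1=\varsigma-x_1$ and $\tilde u_2=\dot\rho_n+\upsilon$. By \eqref{rel} and \eqref{chain}, the linearized error equations are
\begin{gather*}
\dot x_1=-x_1+\varsigma\rho_1x_2,\qquad\dot x_2=\varsigma\theta-\varsigma\rho_1x_1,\qquad\dot\theta=\varsigma\tilde s_1-\rho_1x_1,\\
\dot{\tilde s}_i=\varsigma\tilde s_{i+1}-\rho_{i+1}x_1\quad(i<n),\qquad\dot{\tilde s}_n=\upsilon.
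\end{gather*}
For $\lambda\ge1$ put $\zeta=\col(x_2,\lambda^{-1}\theta,\lambda^{-2}\tilde s_1,\ldots,\lambda^{-n-1}\tilde s_n)$ and $\upsilon=\lambda^{n+2}\kappa\zeta$. By pole placement for a chain of integrators, the constant row $\kappa$ can be chosen so that
$$\dot\zeta=\lambda A_0\zeta+O(|x_1|),\qquad\dot x_1=-x_1+O(|\zeta|),$$
where $A_0$ is a constant Hurwitz matrix. The constants in the remainders depend on $R_0$ but not on $\lambda$.

Let $A_0^TM+MA_0=-I$. The derivative of $x_1^2+\zeta^TM\zeta$ is at most $-2x_1^2-\lambda|\zeta|^2+C|x_1||\zeta|$. This is negative definite for large $\lambda$. The nonlinear terms are of higher order, uniformly over $\mathcal F$. In the original inputs the law has the form \eqref{law}. \eproof

\end{document}
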